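# Distributed kernel-based online gradient descent: the exact trade-off between machines and rounds of averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel least squares on $J$ machines, each of which receives a stream of $n$ observations. The local functions may be averaged $R$ times instead of once. Let $N=nJ$, let $\beta>1/2$ be the regularity of the regression function, and let $\gamma\in(0,1]$ be the capacity exponent. For all $n$, $J$ and $R\ge2$, an unregularized online gradient method has mean squared error of order
$$N^{-\frac{2\beta}{2\beta+\gamma}}+\big(n\min\{n,R\log N\}\big)^{-2\beta}.$$
No online scheme that acts affinely on its messages does better in the worst case. This determines, up to a constant factor, how many machines are compatible with the centralized minimax rate. We also find the optimal order in the $K$-norm, and for machines that store their data.

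*2020 Mathematics Subject Classification.* 68Q32, 68W15, 62G08, 62L20.

*Key words and phrases.* Learning theory, distributed learning, online gradient descent, communication rounds, lower bounds.

## 1. Introduction

An online algorithm looks at each observation once and then moves on. For least squares in a reproducing kernel Hilbert space the basic example is
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\,(f_t(x_t)-y_t)K_{x_t}. \tag{1}$$
Its rates on one machine are studied in [23, 4, 7, 10]. Chen [3] runs (1) on $J$ machines with $\eta_t=t^{-\theta}/\mu$, $1/2<\theta<1$, and averages the results after $n$ steps. The proof of [3, Theorem 2.3] gives a mean squared error $O(J^{-1}n^{\theta-1})$ when $J\le n^{(2\beta-1)(1-\theta)}$.

The benchmark for such results is the rate $N^{-2\beta/(2\beta+\gamma)}$ of the best estimator that sees all $N=nJ$ observations [2]. The question is how large $J$ can be before this rate is lost. Put
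$$J_*=N^{1-\frac1{2\beta+\gamma}} .$$
For $\beta\le1$, Lin and Cevher [11] show that a single average of stochastic gradient estimators attains the benchmark up to a logarithm if $J\le J_*N^{-\epsilon}$. Further rounds of communication were introduced for kernel ridge regression in [12] and for batch kernel gradient descent in [13]. In these high-probability results the admissible $J$ grows with the number of rounds but stays below $J_*$.

In this paper we show that with $R\ge2$ rounds the largest admissible number of online machines has the exact order
$$\min\big\{R\,J_*\log N,\ \sqrt{NJ_*}\big\}.$$
This holds for every $\beta>1/2$, with no logarithmic loss in the rate and no condition on eigenfunctions. Two rounds already pass $J_*$, and more rounds pass it by a power of $N$. Optimality refers to the class of linear schemes defined below.

Related questions have been studied in optimization. For quadratic objectives whose stochastic gradients have uniformly bounded variance, one round is as good as many [19]. The variance of a least squares gradient grows with the iterate, and our lower bound shows that the conclusion then fails. The lower bound of [20] concerns general convex objectives. The method of [25] has an optimization term of order $1/(nR)$, along with a drift term that does not decrease with $J$. For stored data and a finite sum with condition number $1/\lambda$, about $(n\lambda)^{-1/2}$ rounds suffice up to logarithms [9, 8], and [9] has a corresponding lower bound for first-order methods. The power of $R$ in our result for stored data is therefore expected. What we add in that case is the exact order of the statistical error, in which the logarithm is a gain.

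Our algorithm combines known devices:

- replacing labels by a gradient computed in advance [6, 1];
- averaging the iterates of an undamped momentum method [5];
- periodically averaging both iterates and momenta [24];
- for stored data, handing the iterate from one machine to the next [9].

The main point of the analysis is that the local iterations can be allowed to be unstable. Their second moments may grow by a power of $N$ between two averagings. The lower bound shows that $R$ rounds behave like a polynomial of degree $R\log N$. Logarithmic gains of this kind, and their connection with Chebyshev polynomials, are familiar from the estimation of unseen species [14, 22].

**Setting.** Let $X$ be a compact subset of a Euclidean space and $\rho$ a probability measure on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $K$ be a Mercer kernel, normalized so that $K(x,x)\le1$, with reproducing kernel Hilbert space $\mathcal H_K$. The integral operator $Lf=\int f(x)K_x\,d\rho_X(x)$ acts on $L^2_{\rho_X}$ and on $\mathcal H_K$. Its spectrum lies in $[0,1]$, and $\|f\|_\rho^2=\langle f,Lf\rangle_K$ for $f\in\mathcal H_K$. We assume
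$$\operatorname{Var}(y\mid x)\le\sigma^2,\qquad f_\rho=L^\beta g_\rho,\ \ \|g_\rho\|_\rho\le B,\qquad \mathcal N(\lambda):=\operatorname{Tr}\big(L(L+\lambda)^{-1}\big)\le A\lambda^{-\gamma}\ \ (\lambda>0), \tag{2}$$
where $\beta>1/2$ and $0<\gamma\le1$. The last condition always holds with $A=\gamma=1$, so (2) covers the setting of [3]. The second condition gives $f_\rho=L^{\beta-1/2}g$ with $\|g\|_K\le B$.

Machine $j$ receives observations $(x_t^j,y_t^j)$, $1\le t\le n$, and all $N$ observations are independent with law $\rho$. The letter $C$ denotes constants that depend only on $\beta,\gamma,A,B,\sigma$.

**The algorithm.** Let $M=\lceil2\beta\rceil$, $n\ge M+1$ and $m=\lfloor n/(M+1)\rfloor$. Choose $\lambda\in[m^{-2},1]$ and an integer period $k\ge1$. The parameter $\lambda$ only sets the two step sizes
$$\eta_0=\frac1{\lambda^{1/4}m},\qquad \eta=\frac1{\lambda m^2}.$$

*First phase.* Every machine performs $m$ steps of (1) with step size $\eta_0$. One round of averaging gives all machines the functions
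$$F=\frac1{Jm}\sum_{j=1}^J\sum_{t=1}^mf_t^j,\qquad G=\frac1{Jm\eta_0}\sum_{j=1}^Jf^j_{m+1}. \tag{3}$$

*Second phase.* This phase has $Mm$ steps and approximately solves $Lh=G$. Every machine holds a triple $(h,v,S)\in\mathcal H_K^3$, initially zero. On receiving its next input $x$ it executes, in this order,
$$S\leftarrow S+h/m,\qquad v\leftarrow v-\eta\big(h(x)K_x-G\big),\qquad h\leftarrow h+v. \tag{4}$$
After every $m$-th step it restarts with $(h,v,S)\leftarrow(S,0,0)$. After every $k$-th step, and after the last step, all triples are replaced by their average over the machines.

The output is $\hat f=F+h$. The total number of rounds is $1+\lceil Mm/k\rceil$.

**Linear schemes.** In a *linear scheme with $R$ rounds*, every machine holds a state in an arbitrary real vector space, with a deterministic initial value. A round has two parts:

1. Every machine applies an affine map to its state. The map may depend in any way on the data available to that machine in that round.
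2. A deterministic linear map, such as averaging, is applied to the vector of all $J$ states.

The output is a deterministic linear function of the final states, with values in $\mathcal H_K$. There are two models for the available data.

- In the *online model* there are fixed times $0=\tau_0\le\dots\le\tau_R=n$. The data available in round $r$ are the machine's observations with $\tau_{r-1}<t\le\tau_r$. Earlier observations act through the state.
- In the *stored model* the machine's whole sample is available in every round.

The online model contains (3)–(4), and local and mini-batch stochastic gradient methods with any deterministic step sizes and momenta (see, e.g., [16, 18]). It also contains the one-shot average of arbitrary local estimators. The stored model contains in addition the Newton–Raphson scheme of [12].

## 2. Main result

Put
$$\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_K^2,\qquad \nu=\tfrac14\min\{2\beta-1,\,2\}.$$
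We first bound the bias and variance of the algorithm. The factor $\Gamma$ measures the instability between two averagings. It enters the error only after multiplication by the small number $\lambda^\nu$.

**Theorem 2.1.** *Assume (2). Let $\Gamma=e^{16\eta(k-1)}$ and suppose that $32\,\eta n\Gamma\le J$. Then the output of (3)–(4) satisfies*
$$\|\mathbb E\hat f-f_\rho\|_\lambda^2\le B^2(3\lambda)^{2\beta},\qquad \mathbb E\|\hat f-\mathbb E\hat f\|_\lambda^2\le C\,(1+\Gamma\lambda^\nu)\,\frac{\mathcal N(\lambda)}N .$$

For the remaining results let $N\ge3$. Set $\ell=n$ in the online model and $\ell=nR$ in the stored model, and define
$$\lambda_N=N^{-\frac1{2\beta+\gamma}},\qquad \lambda_*=\max\Big\{\lambda_N,\ \frac1{\ell\min\{\ell,R\log N\}}\Big\}. \tag{5}$$

**Theorem 2.2.** *Let $R\ge2$. In either model there is a linear scheme with at most $R$ rounds, using each observation at most once, such that under (2)*
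$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le C\lambda_*^{2\beta},\qquad \mathbb E\|\hat f-f_\rho\|_K^2\le C\lambda_*^{2\beta-1}.$$
*For $R=1$ the same holds with $\lambda_*$ replaced by $\max\{\lambda_N,1/n\}$.*

For $R\ge2$ both bounds are optimal, for all values of $n$ and $J$.

**Theorem 2.3.** *Let $R\ge1$ and $X=\{0,1,\dots,N\}$. Let $K(x,x')=1$ if $x=x'\ne0$, and $K(x,x')=0$ otherwise. For every linear scheme with $R$ rounds, in either model, there is a measure $\rho$ with $|y|\le1$ that satisfies (2) with $A=B=\sigma=1$ and for which*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c\,\lambda_*^{2\beta},\qquad \mathbb E\|\hat f-f_\rho\|_K^2\ge c\,\lambda_*^{2\beta-1},\qquad c=\frac{800^{-2\beta}}{25}.$$

**Corollary 1.** *Let $J$ and $R\ge2$ vary with $N$. Linear schemes can attain the rate $O(N^{-2\beta/(2\beta+\gamma)})$, uniformly over all $(K,\rho)$ satisfying (2) with $A=B=\sigma=1$, if and only if*
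$$J=O\Big(\min\big\{RJ_*\log N,\ \sqrt{NJ_*}\big\}\Big)\quad\text{in the online model},$$
$$J=O\Big(\min\big\{R^2J_*\log N,\ R\sqrt{NJ_*}\big\}\Big)\quad\text{in the stored model}.$$

*Proof.* By Theorems 2.2 and 2.3 the rate is attainable exactly when $\lambda_*=O(\lambda_N)$. Substitute $n=N/J$ and $\lambda_N=J_*/N$ in (5). ∎

For example, let $\beta=\gamma=1$. The result of [3] needs $J<N^{1/3}$, and those of [11, 12, 13] need $J<N^{2/3}$. Corollary 1 allows online machines up to $J\asymp N^{5/6}$. For $J=N^{3/4}$, the number of rounds that is necessary and sufficient has order $N^{1/12}/\log N$.

**Remark 1.** The bound of [3] is improved even with one round. Since $N^{-2\beta/(2\beta+1)}\le\lambda^{2\beta}+(\lambda N)^{-1}$ for every $\lambda>0$, Theorem 2.2 with $R=\gamma=1$ gives an error $O(n^{-\beta}+J^{-1}n^{-1/2})$. Throughout the range $J\le n^{(2\beta-1)(1-\theta)}$, this is smaller than $J^{-1}n^{\theta-1}$ by a factor of order at least $n^{\theta-1/2}$.

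Our step sizes depend on the horizon. If it is unknown, one can restart at the times $2^i$ and report the last completed run. This keeps the rates and uses $R$ rounds per run.

**Remark 2.** The recursion (1) with $0\le\eta_t\le1$ cannot pass $J_*$, however often its iterates are averaged. Its bias is always $-\prod_t(I-\eta_tL)f_\rho$. If $f_\rho$ is an eigenfunction with eigenvalue $1/(2n)$ and $\|f_\rho\|_\rho=(2n)^{-\beta}$, the squared bias is at least $(2n)^{-2\beta}/4$.

**Remark 3.** As in [12, 13], the messages are functions, and we count rounds rather than bits. Theorem 2.3 does not cover nonlinear processing of messages, such as conjugate gradients. Some restriction is unavoidable, since an unrestricted server could collect all the data in one round. For $R=1$ our two bounds differ by a logarithmic factor, and we make no claim of sharpness.

## 3. Proof of main result

Order the observations by time, and by machine within each time. The noise terms $\zeta_t^j$ and $\xi_t^j$ defined below form a single martingale difference sequence for this order, so their second moments add. We begin with a general estimate for such sums.

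**Lemma 3.1.** *Let $Z_1,\dots,Z_I$ be martingale differences in $\mathcal H_K$ with $\mathbb E\langle\varphi,Z_i\rangle_K^2\le b\|\varphi\|_\rho^2$ for all $\varphi\in\mathcal H_K$. Let $\phi_i$ be polynomials with $|\phi_i(u)|\le a/(u+\lambda)$ on $[0,1]$. Then $Z=\sum_i\phi_i(L)Z_i$ satisfies*
$$\mathbb E\|Z\|_\lambda^2\le Ia^2b\,\mathcal N(\lambda),\qquad \sup_x\mathbb E\,Z(x)^2\le Ia^2b/\lambda .$$

*Proof.* The covariance operator of $Z_i$ is at most $bL$. Hence that of $Z$ is at most $Ia^2b\,L(L+\lambda)^{-2}$. Take its trace against $L+\lambda$ for the first bound, and evaluate its quadratic form at $K_x$ for the second. ∎

The next lemma describes the first phase. Like [3], it rests on a uniform bound for the $K$-norm of the iterates. Let
$$\zeta_t^j=(f_t^j(x_t^j)-y_t^j)K_{x_t^j}-L(f_t^j-f_\rho),\qquad 1\le t\le m.$$

**Lemma 3.2.** *We have $\mathbb E\langle\varphi,\zeta_t^j\rangle_K^2\le(B^2+2\sigma^2)\|\varphi\|_\rho^2$ for all $\varphi\in\mathcal H_K$. Moreover,*
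$$F-f_\rho=-\omega(L)f_\rho-\frac1{Jm}\sum_{j,s}\psi_s(L)\zeta_s^j,\qquad G=L\omega(L)f_\rho-\frac1{Jm}\sum_{j,s}(I-\eta_0L)^{m-s}\zeta_s^j, \tag{6}$$
*where $\omega$ and $\psi_s$ are polynomials that satisfy, on $[0,1]$,*
$$0\le\omega(u)\le1,\qquad u^{2\beta-1}\omega(u)^2\le\lambda^\nu,\qquad 0\le\psi_s(u)\le\frac2{u+\lambda}.$$

*Proof.* We omit the index $j$. Since $\lambda\ge m^{-2}$, we have $m\eta_0^2\le1$. Expanding the square in (1) gives
$$\mathbb E\|f_{t+1}-f_\rho\|_K^2\le\mathbb E\|f_t-f_\rho\|_K^2-(2\eta_0-\eta_0^2)\,\mathbb E\|f_t-f_\rho\|_\rho^2+\eta_0^2\sigma^2 .$$
Thus $\mathbb E(f_t(x)-f_\rho(x))^2\le\mathbb E\|f_t-f_\rho\|_K^2\le B^2+\sigma^2$ for every $x$. Centering does not increase a second moment, and $(x_t,y_t)$ is independent of $f_t$. Therefore
$$\mathbb E\langle\varphi,\zeta_t\rangle_K^2\le\mathbb E\big[(f_t(x_t)-y_t)^2\varphi(x_t)^2\big]\le(B^2+2\sigma^2)\|\varphi\|_\rho^2 .$$

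Iterating (1), we obtain
$$f_t-f_\rho=-(I-\eta_0L)^{t-1}f_\rho-\eta_0\sum_{s<t}(I-\eta_0L)^{t-1-s}\zeta_s .$$
This gives (6) with
$$\omega(u)=\frac1m\sum_{i=0}^{m-1}(1-\eta_0u)^i,\qquad \psi_s(u)=\eta_0\sum_{i=0}^{m-s-1}(1-\eta_0u)^i .$$
We have $0\le\omega(u)\le\min\{1,\lambda^{1/4}/u\}$. Since $4\nu\le2$, it follows that $\omega(u)^2\le\lambda^\nu u^{-4\nu}$, and $4\nu\le2\beta-1$ gives the second bound. The third follows from $u\psi_s(u)\le1$ and $\psi_s(u)\le m\eta_0\le1/\lambda$. ∎

Now number the steps of the second phase by $t=1,\dots,Mm$, and put $T=Mm+1$. Let $h_t^j$ be the value of $h$ on machine $j$ just before step $t$, and let $h_T^j$ be its final value. Let $\tau(t)$ be the last step $s<t$ that is followed by an averaging, with $\tau(t)=0$ if there is none. Define
$$\xi_t^j=h_t^j(x_{m+t}^j)K_{x_{m+t}^j}-Lh_t^j,\qquad \bar\xi_t=\frac1J\sum_j\xi_t^j .$$

**Lemma 3.3.** *There are polynomials $Q_{t,s}$, $1\le s<t\le T$, such that, with $\Phi_t=\sum_{s<t}Q_{t,s}$,*
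$$h_t^j=\Phi_t(L)G-\sum_{s\le\tau(t)}Q_{t,s}(L)\bar\xi_s-\sum_{\tau(t)<s<t}Q_{t,s}(L)\xi_s^j . \tag{7}$$
*For $u\in[0,1]$ they satisfy*
$$uQ_{t,s}(u)^2\le16\eta,\qquad |Q_{T,s}(u)|\le\frac8{m(u+\lambda)},\qquad |\Phi_t(u)|\le\frac{8M+4}{u+\lambda}, \tag{8}$$
$$(u+\lambda)^{2\beta}\big(1-u\Phi_T(u)\big)^2\le(3\lambda)^{2\beta}. \tag{9}$$

*Proof.* Regard $e_t^j=\xi_t^j-G$ as an input. The update of $v$ is then $v\leftarrow v-\eta(Lh+e_t^j)$, so all machines run the same deterministic linear system. An averaging replaces each past input by its mean over the machines. It is therefore enough to write $h_t=-\sum_{s<t}Q_{t,s}(L)e_s$ for a single machine. We may replace $L$ by a number $u\in(0,1]$, and the case $u=0$ follows by continuity.

Call the $m$ steps between two restarts a stage, and index them by their positions $i=0,\dots,m-1$. Within a stage,
$$h_{i+1}=(2-\eta u)h_i-h_{i-1}-\eta e_i,\qquad h_{-1}=h_0 .$$
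Since $\eta\le1$, we can write $\eta u=4\sin^2(\vartheta/2)$ with $0<\vartheta\le\pi/3$. The solution is
$$h_i=p_ih_0-\sum_{l<i}q_{i-l}e_l,\qquad p_i=\frac{\cos((i+\frac12)\vartheta)}{\cos(\vartheta/2)},\qquad q_i=\eta\,\frac{\sin i\vartheta}{\sin\vartheta},$$
and $p_i,q_i$ are polynomials in $u$. Put $r_i=q_1+\dots+q_i$, with $r_0=0$. The next stage starts from
$$\frac1m\sum_{i=0}^{m-1}h_i=\bar p\,h_0-\frac1m\sum_{l=0}^{m-1}r_{m-1-l}\,e_l,\qquad \bar p=\frac{\sin m\vartheta}{m\sin\vartheta}.$$

We have $\cos^2(\vartheta/2)\ge3/4$ and $\sin^2\vartheta\ge3\eta u/4$. Hence
$$|p_i|\le2,\qquad uq_i^2\le\tfrac43\eta,\qquad |q_i|\le\eta i,\qquad |\bar p|\le1,\qquad (u+\lambda)\bar p^{\,2}\le3\lambda .$$
The constant sequence $h_i=1$ solves the recursion with $e_i=-u$, so $ur_i=1-p_i$. Also $|r_i|\le\eta m^2=1/\lambda$. Together these give $(u+\lambda)|r_i|\le4$.

If $s$ and $t$ lie in the same stage, then $Q_{t,s}=q_{t-s}$. Otherwise let $s$ be position $l$ of stage $a'$ and let $t$ be position $i$ of stage $a>a'$. Here $T$ counts as position $0$ of stage $M+1$. Then
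$$Q_{t,s}=\frac1m\,p_i\,\bar p^{\,a-a'-1}r_{m-1-l},\qquad |Q_{t,s}|\le\frac8{m(u+\lambda)},\qquad uQ_{t,s}^2\le\frac{16}{m^2\lambda}=16\eta .$$
The stage containing $t$ contributes $r_i$ to $\Phi_t$. Each earlier stage contributes at most $8/(u+\lambda)$ in absolute value. This proves (8).

Following the constant solution through all $M$ stages gives $1-u\Phi_T=\bar p^{\,M}$. Since $|\bar p|\le1$ and $M\ge2\beta$, (9) follows. ∎

We can now control the growth of the local iterates.

**Lemma 3.4.** *Let $V_t=\max_j\sup_x\mathbb E\,h_t^j(x)^2$ and $V=\max_{t\le Mm}V_t$. Then*
$$\mathbb E\langle\varphi,\xi_t^j\rangle_K^2\le V_t\|\varphi\|_\rho^2\qquad(\varphi\in\mathcal H_K). \tag{10}$$
*If $32\eta n\Gamma\le J$, then $V\le C(1+\Gamma\lambda^\nu)$.*

*Proof.* The updates are bounded linear operations and $\mathbb E\|G\|_K^2<\infty$, so $V$ is finite. The left side of (10) is at most $\int\mathbb E[h_t^j(x)^2]\,\varphi(x)^2\,d\rho_X(x)$, which proves (10).

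Let $W=\max_t\sup_x\mathbb E\,(\Phi_t(L)G)(x)^2$ and insert (6). By (8) and Lemma 3.2, the deterministic part of $\Phi_t(L)G$ has squared $K$-norm at most $(8M+4)^2B^2\lambda^\nu$. Lemma 3.1 applies to the random part. Thus
$$W\le C\Big(\lambda^\nu+\frac1{\lambda Jm}\Big)=C\Big(\lambda^\nu+\frac{\eta m}J\Big). \tag{11}$$

Evaluate (7) at $x$ and apply (10) with $\varphi=Q_{t,s}(L)K_x$. By (8), $\|\varphi\|_\rho^2\le16\eta$. The terms $\xi_s^j$ are uncorrelated with each other and with $G$, so
$$V_t\le W+\frac{16\eta}J\sum_{s\le\tau(t)}V_s+16\eta\sum_{\tau(t)<s<t}V_s .$$
The first sum is at most $nV$, and the second has at most $k-1$ terms. Induction between consecutive averagings gives
$$V_t\le\Big(W+\frac{16\eta n}JV\Big)(1+16\eta)^{k-1}\le\Gamma W+\frac V2 .$$
Hence $V\le2\Gamma W$. The claim follows from (11) and $\Gamma\eta m/J\le1/32$. ∎

The lower bound uses only the following property of linear schemes.

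**Lemma 3.5.** *The output of a linear scheme with $R$ rounds is a sum of $J^R$ terms, each of which depends only on a fixed set of at most $\ell$ observations.*

*Proof.* Let $D_r^j$ be the data available to machine $j$ in round $r$. We claim that after round $r$ every state is a sum, over $(j_1,\dots,j_r)\in\{1,\dots,J\}^r$, of functions of $(D_1^{j_1},\dots,D_r^{j_r})$.

This is true for $r=0$. In round $r+1$, machine $j$ applies a linear map depending on $D_{r+1}^j$ to each term. It also adds a function of $D_{r+1}^j$, which can be absorbed into one of the terms. Taking deterministic linear combinations over $j$ gives the claim for $r+1$.

Finally, $(D_1^{j_1},\dots,D_R^{j_R})$ contains $n$ observations in the online model and at most $nR$ in the stored model. ∎

*Proof of Theorem 2.1.* Since $\tau(T)=Mm$, (6) and (7) give
$$\begin{aligned}\hat f-f_\rho={}&-\big(I-L\Phi_T(L)\big)\omega(L)f_\rho\\&-\frac1{Jm}\sum_{j=1}^J\sum_{s=1}^m\Big[\psi_s(L)+\Phi_T(L)(I-\eta_0L)^{m-s}\Big]\zeta_s^j-\frac1J\sum_{j=1}^J\sum_{s=1}^{Mm}Q_{T,s}(L)\xi_s^j .\end{aligned}$$
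The first term is the bias. By (9), its squared $\lambda$-norm is at most
$$B^2\sup_{0\le u\le1}(u+\lambda)\,u^{2\beta-1}\big(1-u\Phi_T(u)\big)^2\le B^2(3\lambda)^{2\beta}.$$
Apply Lemma 3.1 to the two sums, using Lemma 3.2, (8) and (10). Their mean squared $\lambda$-norms are at most $C\mathcal N(\lambda)/(Jm)$ and $64MV\mathcal N(\lambda)/(Jm)$, respectively. Lemma 3.4 and $m\ge n/(2M+2)$ complete the proof. ∎

*Proof of Theorem 2.2.* Let $C_0=128(M+1)^2(2\beta+\gamma)/\nu$.

*Online model, $R\ge2$.* Take $\lambda=C_0\lambda_*$. If $\lambda>1$, the output $0$ satisfies both bounds, because $\|f_\rho\|_\rho\le\|f_\rho\|_K\le B$.

Otherwise $C_0/n^2\le\lambda\le1$. This implies $n\ge M+1$, hence $m\ge n/(2M+2)$ and $\lambda\ge m^{-2}$. Run (3)–(4) with $k=\lceil Mm/(R-1)\rceil$. This takes at most $R$ rounds, and $k-1\le2n/R$. Since $\lambda\ge C_0/(nR\log N)$,
$$16\eta(k-1)\le\frac{128(M+1)^2}{\lambda nR}\le\frac{\nu\log N}{2\beta+\gamma},\qquad\text{so}\qquad\Gamma\le\lambda_N^{-\nu}.$$
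Since $\lambda\ge C_0\lambda_N$ and $\nu\le2\beta-1$,
$$\frac{32\eta n\Gamma}J\le\frac{128(M+1)^2\,\Gamma}{\lambda N}\le\lambda_N^{2\beta+\gamma-1-\nu}\le1 .$$
Thus Theorem 2.1 applies. Its variance term satisfies
$$(1+\Gamma\lambda^\nu)\frac{\mathcal N(\lambda)}N\le\Big(1+\Big(\frac{\lambda}{\lambda_N}\Big)^{\nu}\Big)A\lambda^{2\beta}\Big(\frac{\lambda_N}\lambda\Big)^{2\beta+\gamma}\le2A\lambda^{2\beta}.$$
Therefore $\mathbb E\|\hat f-f_\rho\|_\lambda^2\le C\lambda^{2\beta}$, which contains both assertions.

*Stored model, $R\ge2$.* If $N<6$, output $0$. Otherwise let $b=\min\{\lfloor R/2\rfloor,J\}$ and form $J'=\lfloor J/b\rfloor$ disjoint chains of $b$ machines. A chain simulates one online machine with $n'=bn$ observations: each member processes its own sample and then passes the state to the next. All chains do this simultaneously, at a total cost of $b-1$ rounds.

There remain $R'=R-b+1\ge R/2+1$ rounds, and $N'=n'J'\ge N/2$. Apply the online result with $(n',J',R')$. If $b=J$, then $n'=N$ and the second entry of the maximum in (5) is at most $1/N\le\lambda_N$. If $b<J$, then $b\ge R/3$ and
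$$n'\min\{n',R'\log N'\}\ge\tfrac1{12}\,nR\min\{nR,R\log N\}.$$
In both cases the bounds follow.

*The case $R=1$.* Take $\lambda=C_0\max\{\lambda_N,1/n\}$, and again output $0$ if $\lambda>1$. Otherwise each machine runs (3)–(4) on its own, and the $J$ outputs are averaged. Since $32\eta n\le1$, Theorem 2.1 applies to each run with one machine and $k=\Gamma=1$. Each output has squared bias at most $C\lambda^{2\beta}$ and variance at most $C\mathcal N(\lambda)/n$ in the $\lambda$-norm. Averaging divides the variance by $J$, and $\mathcal N(\lambda)/N\le A\lambda^{2\beta}$. ∎

*Proof of Theorem 2.3.* For this kernel, $\|f\|_K^2=\sum_{i\ge1}f(i)^2$, and the eigenvalues of $L$ are the masses $\rho_X(\{i\})$, $i\ge1$. We give one construction for each entry of the maximum in (5). In both, $y=0$ when $x=0$.

*Step 1: a rare input.* Put
$$d=\min\{\ell,\lceil R\log N\rceil\},\qquad \alpha_0=\frac d{50\ell},\qquad a=\frac{\alpha_0}{8d^2}=\frac1{400\ell d},\qquad \Delta=a^{\beta-1/2}.$$
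For $\alpha\in[a,2\alpha_0]$ define $\rho_\alpha^\pm$ as follows. The input is $1$ with probability $\alpha$ and $0$ otherwise, and $y=\pm\Delta x$. These measures satisfy (2), because
$$\|g_\rho\|_\rho^2=\alpha^{1-2\beta}\Delta^2\le1,\qquad \mathcal N(\lambda)=\frac{\alpha}{\alpha+\lambda}\le\lambda^{-\gamma}.$$
Define $\epsilon\ge0$ by
$$\epsilon^2\Delta^2=\max_{\pm}\ \max_{a\le\alpha\le2\alpha_0}\ \mathbb E_{\rho_\alpha^\pm}\big(\hat f(1)\mp\Delta\big)^2 .$$
We shall prove that $\epsilon\ge1/5$.

For an input vector $\mathbf x\in\{0,1\}^N$, let $H_\pm(\mathbf x)$ be the value of $\hat f(1)$ when the labels are $\pm\Delta\mathbf x$. Set
$$U=1-\frac{H_+-H_-}{2\Delta},\qquad P(\alpha)=\mathbb E_\alpha U,$$
where $\mathbb E_\alpha$ refers to independent Bernoulli($\alpha$) coordinates. The two data sets coincide at $\mathbf x=0$, so $P(0)=1$. By the triangle inequality,
$$|P(\alpha)|\le(\mathbb E_\alpha U^2)^{1/2}\le\epsilon\qquad(a\le\alpha\le2\alpha_0). \tag{12}$$

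*Step 2: $P$ is close to a polynomial of degree $d$.* For $E\subset\{1,\dots,N\}$ let
$$\chi_E(\mathbf x)=\prod_{i\in E}\frac{x_i-\alpha_0}{\sqrt{\alpha_0(1-\alpha_0)}} .$$
These functions form an orthonormal basis under $\mathbb E_{\alpha_0}$. Write $U=\sum_E\widehat U_E\chi_E$. By (12), $\sum_E\widehat U_E^2\le\epsilon^2$.

By Lemma 3.5, $\widehat U_E=0$ unless $E$ is contained in one of $J^R$ sets of size at most $\ell$. So at most $J^R\binom\ell i$ sets of size $i$ have a nonzero coefficient. Taking expectations and using the Cauchy–Schwarz inequality, we get
$$P(\alpha)=\sum_{i=0}^\ell c_iw^i,\qquad w=\frac{\alpha-\alpha_0}{\sqrt{\alpha_0(1-\alpha_0)}},\qquad c_i=\sum_{|E|=i}\widehat U_E,\qquad c_i^2\le\epsilon^2J^R\binom\ell i .$$
For $0\le\alpha\le2\alpha_0$ we have $w^2\le2\alpha_0$. Hence, for $i>d$,
$$\binom\ell iw^{2i}\le\Big(\frac{2e\ell\alpha_0}i\Big)^i\le\Big(\frac e{25}\Big)^i\le9^{-i}.$$

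Let $P_d(\alpha)=\sum_{i\le d}c_iw^i$. If $d=\ell$, then $P_d=P$. Otherwise $d\ge R\log J$, and on $[0,2\alpha_0]$
$$|P-P_d|\le\epsilon J^{R/2}\sum_{i>d}3^{-i}\le\epsilon/2 .$$
In both cases $P_d(0)\ge1-\epsilon/2$, while $|P_d|\le3\epsilon/2$ on $[a,2\alpha_0]$.

*Step 3: comparison with the Chebyshev polynomial.* A real polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded at any real point $z$ with $|z|>1$ by $(|z|+\sqrt{z^2-1})^d$; see [15]. We rescale this statement to $[a,2\alpha_0]$. With $s=\sqrt{a/(2\alpha_0)}=1/(4d)$ it gives
$$1-\frac\epsilon2\le P_d(0)\le\frac{3\epsilon}2\Big(\frac{1+s}{1-s}\Big)^d\le\frac{3\epsilon}2(1+4s)^d\le\frac{3e}2\,\epsilon .$$
Therefore $\epsilon\ge1/5$, and one of the measures $\rho_\alpha^\pm$ satisfies
$$\mathbb E\|\hat f-f_\rho\|_K^2\ge\frac{a^{2\beta-1}}{25},\qquad \mathbb E\|\hat f-f_\rho\|_\rho^2\ge\frac{a^{2\beta}}{25}.$$
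Since $a\ge1/(800\,\ell\min\{\ell,R\log N\})$, this proves the theorem when the second entry in (5) is the larger one.

*Step 4: the centralized term.* This step is the standard argument and applies to every estimator. Put mass $\lambda_N$ on each of the points $1,\dots,D$, where $D=\lfloor\lambda_N^{-\gamma}\rfloor\le N$, and put the remaining mass on $0$. Let $\delta=(16N\lambda_N)^{-1/2}\le1/4$. For $\varepsilon\in\{-1,1\}^D$, let the label at $x=i$ take the values $\pm1$ with mean $\delta\varepsilon_i$. Then
$$\|g_\rho\|_\rho^2=D\lambda_N^{1-2\beta}\delta^2\le1,\qquad \mathcal N(\lambda)\le D(\lambda_N/\lambda)^\gamma\le\lambda^{-\gamma},$$
so (2) holds.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the full sample is
$$N\lambda_N\,\delta\log\frac{1+\delta}{1-\delta}\le\frac16 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. Assouad's lemma [17, Theorem 2.12] then says that every estimator of $\varepsilon$ makes at least $D/4$ errors in expectation for some $\varepsilon$. Applying it to the signs of $\hat f(1),\dots,\hat f(D)$, we obtain
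$$\mathbb E\sum_{i=1}^D\big(\hat f(i)-f_\rho(i)\big)^2\ge\frac{D\delta^2}4\ge\frac{\lambda_N^{2\beta-1}}{128}.$$
This bounds the mean squared $K$-norm error from below. Multiplying by $\lambda_N$ gives the bound for the $\rho$-norm. Since $c\le1/128$, the proof is complete. ∎
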